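# Limit Theorems for One-Sample Exact Distributionally Robust RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Zhang recently proved a central limit theorem (CLT) for a model-free distributionally robust reinforcement learning (DRRL) algorithm that uses one transition per update. Their theorem is centered at a surrogate of the robust Q-function. It also requires a small Kullback–Leibler radius, a generative model, and unique greedy actions. We remove these four restrictions with a new recursion, Augmented Lagrangian Stochastic Approximation (ALSA), which has closed-form one-sample updates and constant memory per state-action pair. For every positive radius and every discount factor, ALSA converges to the exact robust Q-function from a single trajectory. We prove a finite-sample bound and identify the limit law of the last iterate at scale $n^{-1/2}$, with no uniqueness or nondegeneracy assumption. When the robust Bellman operator is differentiable at its fixed point, the averaged iterate satisfies a CLT with the efficient covariance and agrees with the model-based plug-in estimator up to $o_P(n^{-1/2})$. This also gives online confidence intervals.

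## 1 Introduction

We study how to learn a discounted robust Markov decision process (MDP) from transitions of its nominal kernel $P_0$. Under SA-rectangular Kullback–Leibler (KL) ambiguity of radius $\delta$, the target is the solution of

$$Q^*(s,a)=r(s,a)+\gamma\min_{D_{\rm KL}(P\|P_0(\cdot|s,a))\le\delta}\mathbb E_P\Big[\max_{a'}Q^*(X,a')\Big].$$

The minimum is nonlinear in $P_0$, so one transition does not estimate it without bias. Wang and Zhang [1] asked whether a one-sample algorithm can nevertheless reach the rate $n^{-1/2}$. They replaced the minimum by the mean minus $\sqrt{2\delta}$ standard deviations, and proved a CLT around the fixed point of this surrogate under the condition $\gamma(1+\sqrt{2\delta})<1$.

The error of the surrogate does not shrink with more data. For example, let $\delta\le1$, and let the next value be $1$ with probability $\delta/2$ and $0$ otherwise. The worst-case mean is $0$, while the surrogate is below $-\delta/5$. Their CLT therefore does not give inference for $Q^*$.

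We answer the question for $Q^*$ itself. Our main result, Theorem 2, compares with theirs as follows.

| | Theorem 3 of [1] | Theorem 2 below |
|---|---|---|
| Center of the limit law | surrogate fixed point | exact $Q^*$ |
| Radius | $\gamma(1+\sqrt{2\delta})<1$ | every $\delta>0$ |
| Data | generative model | generative model or one trajectory |
| Ties between optimal actions | excluded | allowed for the last iterate |
| Efficiency | not addressed | attained by averaging, under differentiability |
| Online confidence intervals | left open | provided, under differentiability |

We run online gradient ascent on the two multipliers of the adversary's problem. The obstacle is that the gradient contains a factor $e^{w/\lambda}$, and the optimal temperature $\lambda$ can be zero. This happens for every deterministic transition, and more generally whenever the worst successors have nominal mass at least $e^{-\delta}$. Near such a point the gradient is unbounded, and smooth two-time-scale theory does not apply.

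Two ideas overcome this. First, a self-adjusting cap on the likelihood ratio, together with a quadratic correction, gives pathwise upper and lower bounds on the Bellman target. Neither bound involves the size of the gradient. Second, we take the dual step slightly smaller than $n^{-1/2}$. The accumulated bias of the targets is then a regret term of order $o(\sqrt n)$, and the dual recursion never has to be linearized.

### 1.1 Literature Review

**Distributionally robust reinforcement learning.** Robust dynamic programming and its KL dual go back to [2, 3]. For model-based estimators, asymptotic normality is established in [4], and the sharpest KL sample bounds we know are in [5]. The model-free KL methods of [6, 7, 8] attain the rate $n^{-1/2}$ up to logarithms, using batches or multilevel samples from a generative model.

Learning dual variables alongside $Q$ is an idea of Yang et al. [9] and Liang et al. [10]. The former obtain a slower rate for a penalized problem, and the latter prove convergence without a rate. For single trajectories, Jiao and Li [11] obtain the canonical rate under total variation ambiguity, by a stagewise resampling scheme specific to that distance. Chi-square ambiguity with function approximation is treated in [12]. We know of no earlier one-sample algorithm with the canonical rate for the exact KL problem, and of no earlier limit law for a model-free estimator of its solution.

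**Stochastic approximation.** The CLT in [1] rests on the smooth theory of [13]. We use the regret inequality of online gradient methods [14], the quadratic term of the method of multipliers [15], and step-size weights like those in [16]. Averaging is due to Ruppert and to Polyak and Juditsky [17]. Its efficiency for ordinary Q-learning was shown in [18], which also uses the self-normalized statistic of [19]. Nonsmooth limits have been studied for constant-step recursions [20] and for empirical dynamic programming [21].

## 2 Robust MDP with KL Ambiguity

Let $\mathcal S$ and $\mathcal A$ be finite, $\mathcal Z=\mathcal S\times\mathcal A$, $d=|\mathcal Z|$, $\gamma\in(0,1)$ and $\delta>0$. We write $\|\cdot\|$ for the supremum norm and $|\cdot|$ for the Euclidean norm. Put $p_z=P_0(\cdot|z)$, let $\mathbb E_z$ denote expectation under $p_z$, and let $p_\wedge$ be the smallest positive entry of $P_0$. Define

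$$\mathcal P_z=\{P:D_{\rm KL}(P\|p_z)\le\delta\},\qquad \rho_z(V)=\min_{P\in\mathcal P_z}\mathbb E_PV,\qquad v[Q](s)=\max_{a'}Q(s,a').$$

Each $\rho_z$ is monotone and 1-Lipschitz. Hence $\mathcal T[Q](z)=r(z)+\gamma\rho_z(v[Q])$ is a $\gamma$-contraction. Let $Q^*$ be its fixed point and $V^*=v[Q^*]$. Fix a number $B>\|r\|/(1-\gamma)$, so that $\|V^*\|<B$.

At step $n$ the learner sees one pair $Z_n$ and one successor $X_n$. Let $N_n(z)=\#\{t\le n:Z_t=z\}$.

**Assumption 1.** For some filtration $(\mathcal F_n)$, the pair $Z_n$ is $\mathcal F_{n-1}$-measurable, $X_n$ is $\mathcal F_n$-measurable, and $X_n$ has law $p_{Z_n}$ given $\mathcal F_{n-1}$. There are constants $\mu(z)>0$ such that $N_n(z)=\mu(z)n+O(n^{4/5})$ almost surely.

This covers a generative model queried cyclically, with $\mu\equiv1/d$. It also covers one trajectory of any behavior policy whose state-action chain is irreducible.

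## 3 Exact Bellman Targets Using an Augmented Lagrangian

Let $\phi(\ell)=\ell\log\ell-\ell+1$. For a likelihood ratio $\ell\ge0$, multipliers $\theta=(\eta,\lambda)$ with $\lambda\ge0$, and a value $y\in\mathbb R$, set

$$c(\ell)=\big(1-\ell,\ \phi(\ell)-\delta\big),\qquad L(\ell,\theta,y)=\ell y+\langle\theta,c(\ell)\rangle,\qquad \psi(\theta,y)=\inf_{\ell\ge0}L(\ell,\theta,y).$$

The function $\psi$ is nondecreasing in $y$, and

$$\psi(\theta-(u,0),\,y-u)=\psi(\theta,y)-u.\tag{3.1}$$

We keep the multipliers in the rectangle $\Theta=[-3B,B]\times[0,B/\sqrt{2\delta}]$. Its diameter is $R=B\sqrt{16+1/(2\delta)}$.

Fix $z$ and $V$ with $\|V\|\le B$. Let $G$ be the set of minimizers of $V$ on the support of $p_z$. Define $\theta[V]=(\eta,\lambda)$ and $\ell[V]=\ell$ as follows.

- If $p_z(G)<e^{-\delta}$, set $\ell=e^{(\eta-V)/\lambda}$, where $\lambda>0$ and $\eta$ solve $\mathbb E_z\ell=1$ and $\mathbb E_z\phi(\ell)=\delta$.
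- Otherwise set $\lambda=0$, let $\eta$ be the value of $V$ on $G$, and set $\ell=\mathbf 1_G/p_z(G)$.

The next lemma records classical KL duality [2, 3] in the form we need.

**Lemma 1.** These objects are well defined, and $\theta[V]\in[-B,B]\times[0,B/\sqrt{2\delta}]$. They satisfy $\mathbb E_z\ell=1$, $\mathbb E_z\phi(\ell)\le\delta$, $\lambda(\mathbb E_z\phi(\ell)-\delta)=0$ and $\mathbb E_z[\ell V]=\rho_z(V)$. On the support of $p_z$,

$$\psi(\theta[V],V(x))=L(\ell(x),\theta[V],V(x))=\rho_z(V)+\lambda(1-\ell(x)).$$

For $V=V^*$ we write $G_z$, $\theta_z^*=(\eta_z^*,\lambda_z^*)$ and $\ell_z^*$. We also put $\xi_z=\lambda_z^*(1-\ell_z^*)$, which has mean zero under $p_z$.

### 3.1 The Augmented Target and a Two-Sided Bound

**Definition 1.** For $\theta=(\eta,\lambda)\in\Theta$, $y\in\mathbb R$ and $\beta>0$, let $w=\eta-y$ and

$$\hat\ell=\min\Big\{e^{w/\lambda},\ 1+(w_+/\beta)^{1/3}\Big\},\qquad Y=L(\hat\ell,\theta,y)+\frac\beta2|c(\hat\ell)|^2,\qquad\theta^+=\Pi_\Theta\big(\theta+\beta c(\hat\ell)\big).$$

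Here $\Pi_\Theta$ is the Euclidean projection. We read $e^{w/0}$ as $0$, $1$ or $\infty$ according as $w<0$, $w=0$ or $w>0$.

**Lemma 2.** Let $K(\ell)=5\max(1,\ell)^4+\delta^2/2$. For all $\vartheta\in\Theta$ and $\ell\ge0$,

$$\psi(\vartheta,y)+\frac{|\theta^+-\vartheta|^2-|\theta-\vartheta|^2}{2\beta}\ \le\ Y\ \le\ L(\ell,\theta,y)+\beta K(\ell).$$

Both lemmas are proved in Appendix A. Although $\hat\ell$ is unbounded as $\beta\downarrow0$, the error $\beta K(\ell)$ depends only on the comparison point $\ell$, which we are free to choose.

## 4 A Two-Time-Scale Algorithm

Call $\delta$ *critical* if $p_z(G_z)=e^{-\delta}$ for some $z$. For a given $P_0$, only finitely many radii can be critical.

**Assumption 2.** Let $h_k=1+\log k$. If $\delta$ is not critical, $h_k=k^{1/10}$ may be used instead. The step sizes are

$$\alpha_k=\frac{a_k}{k-1+a_k},\qquad a_k=a\,h_k^{\kappa},\qquad\beta_k=\frac{b}{\sqrt k\,h_k^{\tau}},$$

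where $a\ge2/(1-\gamma)$, $b>0$, $\kappa\ge0$, $\tau\ge0$ and $2\kappa+\tau<1$.

The logarithmic choice requires no knowledge of $P_0$ or $\mu$.

**Algorithm 1: Augmented Lagrangian Stochastic Approximation (ALSA).** Start from $Q_0=\bar Q_0=0$ and $\theta_0(z)\in\Theta$. Let $V_n$ denote $v[Q_n]$ clipped to $[-B,B]$. At step $n$, put $z=Z_n$ and $k=N_n(z)$, and change only the entries at $z$:

1. Apply Definition 1 with $\theta=\theta_{n-1}(z)$, $y=V_{n-1}(X_n)$ and $\beta=\beta_k$. Call the resulting target $Y_n$.
2. *Fast update:* $\theta_n(z)=\theta^+$.
3. *Slow update:* $Q_n(z)=(1-\alpha_k)Q_{n-1}(z)+\alpha_k\big(r(z)+\gamma Y_n\big)$.
4. *Average:* $\bar Q_n(z)=\bar Q_{n-1}(z)+\big(Q_n(z)-\bar Q_{n-1}(z)\big)/k$.

A step costs a constant number of operations more than a Q-learning step. The algorithm stores five numbers per pair.

## 5 Convergence and Limit Theorems

Let $\mu_\wedge=\min_z\mu(z)$. Let $\ell_\vee\le1/p_\wedge$ be the largest value that any $\ell_z^*$ takes on the support of $p_z$. Let $n_0$ be the least positive integer such that

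$$|N_t(z)-\mu(z)t|+1\le\tfrac{1-\gamma}{10}\,\mu(z)t\qquad\text{for all }t\ge n_0\text{ and all }z.$$

It is almost surely finite, and $n_0\le\lceil20d/(1-\gamma)\rceil$ under cyclic sampling.

**Theorem 1.** Let Assumptions 1 and 2 hold with $\kappa=\tau=0$, $a=2/(1-\gamma)$ and $b=R\sqrt a$. Fix $n$ and $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, either $n<n_0$ or

$$\|Q_n-Q^*\|\le\frac{CR\big(\ell_\vee^4+\delta^2+\ell_\vee^2\sqrt{\log(4dn/\epsilon)}\big)}{(1-\gamma)^{3/2}\sqrt{\mu_\wedge n}}+\frac{15Bn_0}{(1-\gamma)n},$$

where $C$ is an absolute constant.

The proof is in Appendix B. To describe the limit laws, let $\mathcal A^*(s)$ be the set of maximizers of $Q^*(s,\cdot)$. Let $\mathcal P_z^*$ be the set of laws attaining $\rho_z(V^*)$. Define

$$\mathcal D[U](z)=\gamma\min_{P\in\mathcal P_z^*}\mathbb E_P\Big[\max_{a'\in\mathcal A^*(X)}U(X,a')\Big],\qquad\Gamma=\operatorname{diag}\Big(\frac{\gamma^2\,\mathbb E_z\xi_z^2}{\mu(z)}\Big)_{z\in\mathcal Z}.$$

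The map $\mathcal D$ is positively homogeneous and $\gamma$-Lipschitz. By Lemma 6 below, it is the directional derivative of $\mathcal T$ at $Q^*$. Only the results on averaging use the next condition.

**Assumption 3.** The map $\mathcal D$ is linear.

*Remark 1.* This holds if the greedy actions and the worst-case laws are unique. The worst-case law at $z$ is unique unless both $|G_z|\ge2$ and $p_z(G_z)>e^{-\delta}$. Ties do arise in practice: in the inventory model of [1], all order sizes are equivalent at full capacity.

**Theorem 2.** Let Assumptions 1 and 2 hold with $\tau>0$.

(i) Almost surely, $\|Q_n-Q^*\|=O(h_n^{\kappa+\tau}/\sqrt n)$ and $|\theta_n(z)-\theta_z^*|=O(1/h_n)$ for every $z$.

(ii) If $\kappa=0$, then $\sqrt n(Q_n-Q^*)$ converges in distribution to the unique invariant law of

$$dU_s=\big(a\mathcal D[U_s]-(a-\tfrac12)U_s\big)\,ds+a\Gamma^{1/2}dW_s,\tag{5.1}$$

where $W$ is a standard Brownian motion in $\mathbb R^d$.

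(iii) If $\kappa>0$ and Assumption 3 holds, then

$$\sqrt n(\bar Q_n-Q^*)\Rightarrow\mathcal N(0,\Sigma^*),\qquad\Sigma^*=(I-\mathcal D)^{-1}\Gamma(I-\mathcal D)^{-\top}.$$

Moreover, $\sqrt n(\bar Q_n-\hat Q_n)\to0$ in probability. Here $\hat Q_n$ is the robust Q-function whose nominal kernel is the empirical kernel of the same $n$ transitions.

The proof is in Appendix C.

### 5.1 Asymptotic Covariance and Inference

When $\mathcal D$ is linear, (5.1) is an Ornstein–Uhlenbeck equation. The limit in (ii) is then $\mathcal N(0,\Sigma)$, where

$$H\Sigma+\Sigma H^\top=-a^2\Gamma,\qquad H=a\mathcal D-(a-\tfrac12)I.$$

The matrix $\Sigma^*$ is the asymptotic covariance of the maximum likelihood estimator $\hat Q_n$. It is also the Cramér–Rao bound for $\mu(z)n$ independent draws at each $z$, after scaling by $n$. Thus storing a transition model gives no first-order gain in accuracy.

**Corollary 1.** In the setting of (iii), let $u\in\mathbb R^d$ satisfy $u^\top\Sigma^*u>0$, and put $s_n^2=n^{-2}\sum_{t\le n}t^2\big(u^\top(\bar Q_t-\bar Q_n)\big)^2$. Then, for a scalar standard Brownian motion $W$,

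$$\frac{\sqrt n\,u^\top(\bar Q_n-Q^*)}{s_n}\Rightarrow\frac{W_1}{\big(\int_0^1(W_t-tW_1)^2dt\big)^{1/2}}.$$

The limit has no unknown parameters, and $s_n$ can be maintained with two running sums.

## 6 Conclusion

One-sample model-free learning attains the rate $n^{-1/2}$ for the exact KL-robust problem at every radius. At points of differentiability it is also statistically efficient.

Several limitations remain. Theorem 1 does not improve the dependence on $p_\wedge$ and $1-\gamma$ achieved with batches or a stored model [5, 7, 8], and it deteriorates as $\delta\downarrow0$. Theorem 2 gives no rate for the distributional approximation, which may be slow under the logarithmic schedule. We have not tested ALSA numerically. Finally, we make no claim about the algorithm of [1] outside its contraction regime.

# Appendices

## A Proof of Lemmas 1 and 2

### A.1 Proof of Lemma 1

Suppose $p_z(G)<e^{-\delta}$, and let $P_t\propto p_ze^{-tV}$. The function $t\mapsto D_{\rm KL}(P_t\|p_z)$ runs from $0$ to $-\log p_z(G)>\delta$. For $t>0$ its derivative is $t\operatorname{Var}_{P_t}(V)\in(0,tB^2]$. So it equals $\delta$ at exactly one $t=1/\lambda$, and $\delta\le B^2/(2\lambda^2)$. Normalization gives $\eta=-\lambda\log\mathbb E_ze^{-V/\lambda}\in[-B,B]$. In the other case, $\mathbb E_z\phi(\ell)=-\log p_z(G)\le\delta$.

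In both cases $\ell(x)$ minimizes the convex function $L(\cdot,\theta[V],V(x))$, and the minimum is $\eta-\lambda\delta+\lambda(1-\ell(x))$. For any feasible likelihood ratio $\ell'$,

$$\mathbb E_z[\ell'V]\ge\mathbb E_zL(\ell',\theta[V],V)\ge\mathbb E_zL(\ell,\theta[V],V)=\mathbb E_z[\ell V].$$

Hence $\rho_z(V)=\mathbb E_z[\ell V]=\eta-\lambda\delta$. ∎

### A.2 Proof of Lemma 2

**Lower bound.** The projection is nonexpansive, so

$$\frac{|\theta^+-\vartheta|^2-|\theta-\vartheta|^2}{2\beta}\le\langle\theta-\vartheta,c(\hat\ell)\rangle+\frac\beta2|c(\hat\ell)|^2=Y-L(\hat\ell,\vartheta,y)\le Y-\psi(\vartheta,y).$$

**Upper bound.** Write $L(\ell)=L(\ell,\theta,y)$, so that $L'(\ell)=\lambda\log\ell-w$. Put $m=\max(1,\ell)$ and $A=\frac12(1-\hat\ell)^2+\frac12\phi(\hat\ell)^2$. Since $\frac12|c(\hat\ell)|^2\le A+\delta^2/2$, it suffices to prove

$$L(\hat\ell)-L(\ell)+\beta A\le5\beta m^4.\tag{A.1}$$

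If $w\le0$, then $\hat\ell\in[0,1]$ minimizes $L$ and $A\le1$, so (A.1) holds.

Now let $w>0$ and $t=\hat\ell-1>0$. By the definition of $\hat\ell$, we have $w\ge\beta t^3$ and $w\ge\lambda\log\hat\ell$. In particular, $L$ is nonincreasing on $[0,\hat\ell]$. From $\log(1+s)\le\sqrt s$ we get $\phi(\hat\ell)\le\frac23t^{3/2}$, and so $A\le\frac12t^2+\frac29t^3$.

If $\hat\ell\ge2m$, then

$$L(\ell)-L(\hat\ell)\ge\int_{\hat\ell/2}^{\hat\ell}w\Big(1-\frac{\log s}{\log\hat\ell}\Big)ds=\frac{1-\log2}{2}\cdot\frac{w\hat\ell}{\log\hat\ell}\ge0.4\,\beta t^3,$$

because $\hat\ell/\log\hat\ell\ge e$. The left side of (A.1) is then at most $\beta(t^2/2-t^3/6)\le\beta$.

If $\hat\ell<2m$, then $A\le2m^2+\frac{16}9m^3\le4m^4$. Also, $L(\hat\ell)\le L(\ell)$ unless the cap is active and $\ell>\hat\ell$. In that case $w=\beta t^3$, and $L(\hat\ell)-L(\ell)\le w(\ell-\hat\ell)\le\beta m^4$. This proves (A.1). ∎

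## B Proof of Theorem 1

Until the last paragraph, this appendix uses only Assumptions 1 and 2. Put $\Delta_n=Q_n-Q^*$.

For fixed $z$, let $T_i$ be the time of its $i$th visit, and write

$$X_{(i)}=X_{T_i},\quad Y_{(i)}=Y_{T_i},\quad V_{(i)}=V_{T_i-1},\quad\theta_{(i)}=\theta_{T_i-1}(z),\quad\xi_{(i)}=\xi_z(X_{(i)}),\quad q_i=\Delta_{T_i}(z).$$

Set $q_0=\Delta_0(z)$. Since $\{T_i=t\}\in\mathcal F_{t-1}$, the state $X_{(i)}$ has law $p_z$ given $\mathcal F_{T_i-1}$. We drop $z$ from starred objects and write $\rho^*=\rho_z(V^*)$.

**Weights.** As $\alpha_1=1$,

$$q_k=\gamma\sum_{i\le k}\omega_{ik}(Y_{(i)}-\rho^*),\qquad\omega_{ik}=\alpha_i\prod_{j=i+1}^k(1-\alpha_j).\tag{B.1}$$

The weights sum to one. They increase in $i$, since $\omega_{i+1,k}/\omega_{ik}=a_{i+1}(i-1+a_i)/(ia_i)\ge1$. The largest is $\alpha_k\le a_k/k$. With $\varrho=a/(a-1)\le2$, we have

$$\sum_{i\le k}\frac{\omega_{ik}}i\le\frac\varrho k,\qquad\sum_{i\le k}\omega_{ik}\beta_i\le b\sqrt{2/k},\qquad\gamma\varrho\le1-\frac{1-\gamma}2.\tag{B.2}$$

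The first bound follows by induction from $(\varrho+a_k/k)/(k-1+a_k)\le\varrho/k$. The second follows from the first by Jensen's inequality. The third uses $a\ge2/(1-\gamma)$. Note also that $(k-1)/a_k$ is nondecreasing, so $\alpha_k$ is nonincreasing.

Let $U_k(z)=\max_{i\le k}i\|V_{(i)}-V^*\|$.

**Lemma 3.** Suppose that, along a sample path, $k|q_k|\le\gamma\varrho\,U_k(z)+e_k(z)$ for all $z$ and $k$, where $e_k(z)\ge0$. Then for $n\ge n_0$,

$$n\|\Delta_n\|\le\frac5{1-\gamma}\Big(3Bn_0+\max_z\max_{k\le N_n(z)}\frac{e_k(z)}{\mu(z)}\Big).$$

*Proof.* Let $\iota=(1-\gamma)/10$ and $E=\max_z\max_{k\le N_n(z)}k|q_k|/\mu(z)$. Consider the $i$th visit to $z$, at a time $t\le n$.

If $t<n_0$, then $i\le(1+\iota)\mu(z)n_0$ and $\|V_{(i)}-V^*\|\le2B$. If $t\ge n_0$, then $i\le(1+\iota)\mu(z)t$, and $N_{t-1}(z')\ge(1-\iota)\mu(z')t$ for every $z'$. The latter gives $\|V_{(i)}-V^*\|\le E/((1-\iota)t)$. Therefore

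$$U_k(z)/\mu(z)\le3Bn_0+\tfrac{1+\iota}{1-\iota}E\qquad(k\le N_n(z)).$$

By (B.2), $\gamma\varrho\frac{1+\iota}{1-\iota}\le1-\frac{1-\gamma}4$. Insert the display in the hypothesis, solve for $E$, and use $n\|\Delta_n\|\le E/(1-\iota)$. ∎

We now verify the hypothesis. Fix $z$ and $k$, and let $u_i=\min\{2B,U_k(z)/i\}$. Then $\|V_{(i)}-V^*\|\le u_i$ for $i\le k$.

**Upper bound.** Apply Lemma 2 with $\ell=\ell^*(X_{(i)})$. By Lemma 1, the conditional mean of $L(\ell^*(X_{(i)}),\theta_{(i)},V_{(i)}(X_{(i)}))$ is at most $\rho^*+\|V_{(i)}-V^*\|$. Let $\zeta_i$ be this variable minus its conditional mean. Then

$$Y_{(i)}-\rho^*\le u_i+\zeta_i+\beta_iK(\ell_\vee).$$

Both $\zeta_i$ and $\xi_{(i)}$ are martingale differences bounded by $3R\ell_\vee^2$.

**Lower bound.** Apply Lemma 2 with $\vartheta_i=\theta^*-(u_i,0)\in\Theta$. The lemma holds pathwise, so $\vartheta_i$ need not be adapted. Monotonicity, (3.1) and Lemma 1 give

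$$\psi(\vartheta_i,V_{(i)}(X_{(i)}))\ge\rho^*+\xi_{(i)}-u_i.\tag{B.3}$$

Also $|\theta_{(i+1)}-\vartheta_i|^2\ge|\theta_{(i+1)}-\vartheta_{i+1}|^2-2R(u_i-u_{i+1})$. Setting $F_i=|\theta_{(i)}-\vartheta_i|^2+2Ru_i\in[0,2R^2]$, we obtain

$$Y_{(i)}-\rho^*\ge\xi_{(i)}-u_i-\frac{F_i-F_{i+1}}{2\beta_i}.$$

The ratio $\omega_{ik}/\beta_i$ increases in $i$. Summation by parts therefore gives $\sum_i\omega_{ik}(F_i-F_{i+1})/(2\beta_i)\le R^2\alpha_k/\beta_k$.

By the two bounds, (B.1) and (B.2), Lemma 3 applies with

$$e_k(z)=k\Big|\sum_{i\le k}\omega_{ik}\zeta_i\Big|+k\Big|\sum_{i\le k}\omega_{ik}\xi_{(i)}\Big|+K(\ell_\vee)\,b\sqrt{2k}+\frac{R^2a_k}{\beta_k}.\tag{B.4}$$

**Concluding Theorem 1.** For the stated parameters, $\sum_i\omega_{ik}^2\le a/k$. Apply Azuma's inequality and a union bound over $z$ and $k\le n$. With probability at least $1-\epsilon$, each of the first two terms of (B.4) is at most $3R\ell_\vee^2\sqrt{2ak\log(4dn/\epsilon)}$. The other two terms sum to $(\sqrt2K(\ell_\vee)+1)R\sqrt{ak}$. Since $N_n(z)\le1.1\,\mu(z)n$ for $n\ge n_0$, Lemma 3 gives the claim. ∎

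## C Proof of Theorem 2

Estimates on the iterates in this appendix hold almost surely, with constants that may depend on the path. For both choices of $h$, we have $h_n=O(n^{1/10})$, and $h_m\asymp h_n$ whenever $m\asymp n$.

Fix $z$, put $\bar\ell=2/p_\wedge$, and define

$$\Psi(\theta,y)=\min_{0\le\ell\le\bar\ell}L(\ell,\theta,y),\qquad\operatorname{gap}(\theta)=\rho^*-\mathbb E_z\Psi(\theta,V^*).$$

The function $\Psi$ is Lipschitz. For $\|V\|\le B$ we have $\ell[V]\le\bar\ell$ on the support of $p_z$. There, Lemma 1 yields

$$\Psi(\theta[V],V(x))=\psi(\theta[V],V(x)),\qquad\rho_z(V)=\max_{\theta\in\Theta}\mathbb E_z\Psi(\theta,V),\tag{C.1}$$

with the maximum attained at $\theta[V]$. Consequently $\operatorname{gap}\ge0$ on $\Theta$, and

$$\operatorname{gap}(\theta[V])\le2\bar\ell\,\|V-V^*\|.\tag{C.2}$$

The following three lemmas are proved in Appendix D.

**Lemma 4.** Let $S$ be a martingale with bounded increments, and let $j\in[0,1]$. Almost surely,

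$$\max\big\{|S_m-S_{m'}|:\ m,m'\le n,\ |m-m'|\le nh_n^{-j}\big\}=O\Big(\sqrt{nh_n^{-j}\log h_n}\Big).$$

**Lemma 5.** There is a constant $C$ such that the following holds for all small $\epsilon>0$. If $\theta\in\Theta$ and $\operatorname{gap}(\theta)\le\epsilon$, then $|\theta-\theta^*|\le C/\log(1/\epsilon)$. If $\delta$ is not critical, the bound improves to $C\sqrt\epsilon$.

**Lemma 6.** As $U\to0$, $\ \mathcal T[Q^*+U]-Q^*=\mathcal D[U]+O(\|U\|^{4/3})$.

### C.1 Proof of Almost Sure Convergence

**Slow iterates.** By summation by parts and Lemma 4, the first two terms of (B.4) are $O(h_k^\kappa\sqrt{k\log h_k})$. Since $\tau>0$, we have $e_k(z)=O(h_k^{\kappa+\tau}\sqrt k)$. Lemma 3 gives

$$\|\Delta_n\|=O(h_n^{\kappa+\tau}/\sqrt n)=O(n^{-2/5}).\tag{C.3}$$

In particular, clipping is eventually inactive.

**Fast iterates.** Fix a large $k$. Put $u=\max_{k/2\le i\le k}\|V_{(i)}-V^*\|=O(k^{-2/5})$, $\vartheta=\theta^*-(u,0)$ and $D_i=|\theta_{(i)}-\vartheta|^2$. Use both sides of Lemma 2, with $\ell$ attaining $\Psi(\theta_{(i)},V^*(X_{(i)}))$, and bound $\psi$ as in (B.3). For $k/2\le i<k$ this gives

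$$\frac{D_{i+1}-D_i}{2\beta_i}\le-\operatorname{gap}(\theta_{(i)})+\zeta_i'+O(k^{-2/5}).\tag{C.4}$$

Here $\zeta_i'$ is $\Psi(\theta_{(i)},V^*(X_{(i)}))-\xi_{(i)}$ minus its conditional mean. It is a bounded martingale difference. By Azuma's inequality and the Borel–Cantelli lemma, uniformly in $j\in[k/2,k]$,

$$\sum_{i=j}^{k-1}\beta_i\zeta_i'=O\big(\beta_k\sqrt{(k-j)\log k}\big).$$

Let $\epsilon=k^{-1/4}$. Let $j$ be the last index in $[k/2,k]$ with $\operatorname{gap}(\theta_{(j)})\le\epsilon$, or $j=\lceil k/2\rceil$ if there is none. The remainder in (C.4) is at most $\epsilon/2$ for large $k$. Summing from $j$ gives

$$D_k\le D_j-\beta_k\epsilon(k-j)+O\big(\beta_k\sqrt{(k-j)\log k}+\beta_k\epsilon\big).$$

If no such index existed, the right side would be negative for large $k$, because $D_j\le R^2$ and $\beta_k\epsilon k\gtrsim k^{3/20}$. So the index exists, and Lemma 5 gives $D_j=O(h_k^{-2})$. Maximizing the right side over $k-j$ yields

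$$D_k\le D_j+O(\beta_k\epsilon^{-1}\log k)=O(h_k^{-2}).$$

This proves (i).

### C.2 Proof That the Accumulated Bias Is Negligible

Write $\sum^z$ for a sum restricted to times $t$ with $Z_t=z$. At those times, let $\varepsilon_t=Y_t-\rho_z(V_{t-1})-\xi_z(X_t)$.

**Proposition 1.** Almost surely, for every $z$:

(a) $\sum^z_{t\le n}\varepsilon_t=o(\sqrt n)$.

(b) If $f$ is Lipschitz and $f(0)=0$, then $\sum^z_{t\le n}f(\Delta_t)$ and $\sum^z_{t\le n}f(\Delta_{t-1})$ both equal $\mu(z)\sum_{t\le n}f(\Delta_t)+o(\sqrt n)$.

*Proof.* Put $h=h_n$. A *block* is an integer interval $J=(m,m']$ with $\lfloor n/2\rfloor\le m<m'\le n$. Let $\operatorname{osc}_J=\max_{m\le t,t'\le m'}\|Q_t-Q_{t'}\|$. All bounds below are uniform over blocks.

**Noise on a block.** Let $\chi_t(x)=\mathbf 1\{X_t=x\}-p_z(x)$. For every state $x$,

$$\sum\nolimits^z_{t\in J}\chi_t(x)=O(\sqrt{n\log h}),\qquad\sum\nolimits^z_{t\in J}(\theta_{t-1}(z)-\theta^*)\chi_t(x)=O(\sqrt{n\log h}/h).\tag{C.5}$$

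The first bound is Lemma 4. For the second, apply Lemma 4 to the increments $\mathbf 1\{Z_t=z\}h_t(\theta_{t-1}(z)-\theta^*)\chi_t(x)$, replaced by zero whenever $h_t|\theta_{t-1}(z)-\theta^*|$ exceeds a given integer. By (i), on almost every path some integer is never exceeded. Summation by parts then removes the factor $h_t$.

Since $\mathcal S$ is finite, (C.5) controls sums of arbitrary centered functions of $X_t$. This includes functions chosen after the block has been observed.

**Bias on a block.** Let $V^-$ and $V^+$ be the pointwise minimum and maximum of $V_m,\dots,V_{m'}$. Put $\vartheta^\pm=\theta[V^\pm]$. By (C.2), (C.3) and Lemma 5, $|\vartheta^\pm-\theta^*|=O(1/h)$. By (C.1), the function

$$x\mapsto\psi(\vartheta^\pm,V^\pm(x))-\rho_z(V^\pm)-\xi_z(x)$$

equals $\Psi(\vartheta^\pm,V^\pm(x))-\Psi(\theta^*,V^*(x))$ minus its mean. It is therefore centered and $O(1/h)$. By (C.5),

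$$\sum\nolimits^z_{t\in J}\big[\psi(\vartheta^\pm,V^\pm(X_t))-\rho_z(V^\pm)-\xi_z(X_t)\big]=O(\sqrt{n\log h}/h).\tag{C.6}$$

For a lower bound, apply Lemma 2 with $\vartheta^-$. By (i), the squared distances to $\vartheta^-$ are $O(h^{-2})$. Since $1/\beta_k$ increases, their weighted telescoping sum is at least $-O(h^{-2}/\beta_n)$. As $\tau<1$,

$$\sum\nolimits^z_{t\in J}Y_t\ge\sum\nolimits^z_{t\in J}\psi(\vartheta^-,V^-(X_t))-O(\sqrt n/h).$$

For an upper bound, apply Lemma 2 with $\ell^+(X_t)$, where $\ell^+=\ell[V^+]$. Since $L$ is nondecreasing in $y$ and affine in $\theta$,

$$Y_t\le\psi(\vartheta^+,V^+(X_t))+\big\langle\theta_{t-1}(z)-\vartheta^+,\,c(\ell^+(X_t))\big\rangle+O(\beta_n).$$

Decompose $c(\ell^+(X_t))=\mathbb E_zc(\ell^+)+\sum_x\chi_t(x)c(\ell^+(x))$. By Lemma 1, $\langle\vartheta^+,\mathbb E_zc(\ell^+)\rangle=0$ and $\langle\theta,\mathbb E_zc(\ell^+)\rangle\le0$ for all $\theta\in\Theta$. So the first part contributes a nonpositive amount. By (C.5), the second part contributes $O(\sqrt{n\log h}/h)$ over the block.

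Combine these two bounds with (C.6) and with $|\rho_z(V^\pm)-\rho_z(V_{t-1})|\le\operatorname{osc}_J$. The result is

$$\sum\nolimits^z_{t\in J}\varepsilon_t=O\big(|J|\operatorname{osc}_J+|J|\beta_n+\sqrt{n\log h}/h\big).\tag{C.7}$$

**Oscillation on short blocks.** Choose $\sigma\in(2\kappa+\tau,1)$, and call $J$ *short* if $|J|\le nh^{-\sigma}$. At a visit to $z$, the increment of $Q(z)$ is $\alpha_{N_t(z)}$ times

$$\gamma\varepsilon_t+\gamma\xi_z(X_t)+O(\|\Delta_{t-1}\|).$$

Bound $\operatorname{osc}_J$ in (C.7) by (C.3), and apply Lemma 4 to the $\xi$ terms. The displayed quantities then sum, over any short block, to

$$O\big(\sqrt n\,(h^{\kappa+\tau-\sigma}+h^{-\sigma/2}\sqrt{\log h})\big).$$

Subintervals of short blocks are short, and the step sizes are monotone and $O(h^\kappa/n)$. Summation by parts gives, for short $J$,

$$\sqrt n\,\operatorname{osc}_J=O\big(h^{2\kappa+\tau-\sigma}+h^{\kappa-\sigma/2}\sqrt{\log h}\big)=o(1).\tag{C.8}$$

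**Summing the blocks.** Partition $(\lfloor n/2\rfloor,n]$ into $O(h^\sigma)$ short blocks. By (C.7) and (C.8), the sum of $\varepsilon_t$ over the visits in this range is

$$o(\sqrt n)+O(\sqrt n\,h^{-\tau})+O(h^{\sigma-1}\sqrt{n\log h})=o(\sqrt n).$$

For (b), freeze $f(\Delta_t)$ at the start of each block. By (C.8), this costs $o(\sqrt n)$ in total. Then replace the number of visits in $J$ by $\mu(z)|J|$. By Assumption 1 and (C.3), this costs $O(h^{\sigma+\kappa+\tau}n^{3/10})=o(\sqrt n)$.

Adding these estimates over the ranges ending at $n,\lfloor n/2\rfloor,\lfloor n/4\rfloor,\dots$ proves both claims. ∎

Define the martingale

$$M_n(z)=\frac\gamma{\mu(z)}\sum\nolimits^z_{t\le n}\xi_z(X_t).$$

Only one coordinate moves at each step, so its predictable covariation satisfies $\langle M\rangle_n/n\to\Gamma$ almost surely. We use the martingale functional CLT [22, Theorem 7.1.4] in the following form. If a martingale has bounded increments and $\langle M\rangle_n/n\to\Gamma$, then the linear interpolation of $n^{-1/2}M_{nt}$ converges weakly in $C([0,1],\mathbb R^d)$ to $\Gamma^{1/2}W_t$.

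Let $g_i=(i-1)/a_i$. At $t=T_i$, the slow update can be rewritten as

$$g_i(q_i-q_{i-1})=\gamma\big(\rho_z(V_{t-1})-\rho^*\big)-\Delta_t(z)+\gamma\xi_z(X_t)+\gamma\varepsilon_t.$$

By Lemma 6 and (C.3), the first term on the right is $\mathcal D[\Delta_{t-1}](z)+O(t^{-8/15})$. Summing and applying Proposition 1 gives

$$\frac1{\mu(z)}\sum_{i\le N_n(z)}g_i(q_i-q_{i-1})=\sum_{t\le n}\big(\mathcal D[\Delta_t]-\Delta_t\big)(z)+M_n(z)+o(\sqrt n).\tag{C.9}$$

### C.3 Proof of the Limit Law for the Last Iterate

Let $\kappa=0$. Then $\sum_{i\le k}g_i(q_i-q_{i-1})=a^{-1}(kq_k-\sum_{i\le k}q_i)$. By Proposition 1(b), Assumption 1 and (C.3), equation (C.9) becomes

$$n\Delta_n=\sum_{t\le n}\big(a\mathcal D[\Delta_t]-(a-1)\Delta_t\big)+aM_n+o(\sqrt n).$$

For $t\in[0,1]$, set $x_n(t)=\sqrt n\,t\,\Delta_{\lceil nt\rceil}$. By the homogeneity of $\mathcal D$,

$$x_n(t)=\int_0^t\big(a\mathcal D[x_n(s)]-(a-1)x_n(s)\big)\frac{ds}s+w_n(t),$$

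where $\sup_t\|w_n(t)-an^{-1/2}M_{\lceil nt\rceil}\|\to0$. Apply the integrating factor $t^{a-1}$ to $x_n-w_n$. This shows that $(x,w)=(x_n,w_n)$ satisfies

$$x(t)=w(t)+\int_0^1u^{a-2}\big(a\mathcal D[x(tu)]-(a-1)w(tu)\big)\,du.\tag{C.10}$$

On bounded measurable paths, the right side is a contraction in $x$ with modulus $\gamma a/(a-1)<1$. Hence (C.10) has a unique solution $x=\Phi(w)$, and $\Phi$ is Lipschitz in the uniform norm. The continuous mapping theorem gives

$$\sqrt n\,\Delta_n=\Phi(w_n)(1)\Rightarrow x(1),\qquad x=\Phi(a\Gamma^{1/2}W).$$

It remains to identify this law. Picard iteration shows that $x$ is continuous and adapted. Reversing the integrating factor gives, on $(0,1]$,

$$dx=\big(a\mathcal D[x]-(a-1)x\big)\,dt/t+a\Gamma^{1/2}dW_t.$$

Thus $U_s=e^{-s/2}x(e^s)$, $s\le0$, solves (5.1), driven by the Brownian increments $e^{-s/2}dW_{e^s}$.

The map $\Phi$ is positively homogeneous and commutes with the time change $t\mapsto ut$ for $0<u\le1$. By Brownian scaling, every $U_s$ has the law of $x(1)$. This law is therefore invariant.

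Finally, take two solutions of (5.1) driven by the same noise. Gronwall's inequality, applied to $e^{(a-1/2)s}\|U_s-U_s'\|$, gives

$$\|U_s-U_s'\|\le e^{-(a(1-\gamma)-1/2)s}\|U_0-U_0'\|\qquad(s\ge0).$$

So the invariant law is unique, which proves (ii).

### C.4 Proof of Asymptotic Normality and Efficiency

**A sharper rate.** Let $\kappa>0$ and $S_k=\sum_{i\le k}\big(Y_{(i)}-\rho_z(V_{(i)})\big)$. By Proposition 1(a), $S_k$ is a martingale with bounded increments plus $o(\sqrt k)$. With $\omega_{0k}=0$,

$$\sum_{i\le k}\omega_{ik}(S_i-S_{i-1})=\sum_{i\le k}(\omega_{ik}-\omega_{i-1,k})(S_k-S_{i-1}).$$

The coefficients on the right are nonnegative and sum to $\alpha_k$. Split the sum at $j=k-\lfloor kh_k^{-\kappa/2}\rfloor$.

For $i>j$, Lemma 4 gives $|S_k-S_{i-1}|=o(\sqrt k)$ uniformly. For $i\le j$, it gives $|S_k-S_{i-1}|=O(\sqrt{k\log h_k})$, and these coefficients sum to

$$\omega_{jk}\le\alpha_j(1-\alpha_k)^{k-j}=O\big(\alpha_k\exp(-h_k^{\kappa/2})\big).$$

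The whole sum is therefore $o(\alpha_k\sqrt k)$. By (B.1) and (B.2), Lemma 3 applies with $e_k(z)=o(a_k\sqrt k)$. Hence $\|\Delta_n\|=o(a_n/\sqrt n)$.

**Linear representation.** We have $g_1=0$ and $0\le g_{i+1}-g_i\le1/a_i$. Therefore

$$\sum_{i\le k}g_i(q_i-q_{i-1})=g_kq_k-\sum_{i<k}(g_{i+1}-g_i)q_i=o(\sqrt k).$$

Under Assumption 3, (C.9) now reads $(I-\mathcal D)\sum_{t\le n}\Delta_t=M_n+o(\sqrt n)$. Since $N_n(z)(\bar Q_n-Q^*)(z)=\sum^z_{t\le n}\Delta_t(z)$, Proposition 1(b), Assumption 1 and (C.3) give

$$n(\bar Q_n-Q^*)=(I-\mathcal D)^{-1}M_n+o(\sqrt n)\quad\text{almost surely}.\tag{C.11}$$

Consequently, the process $n^{-1/2}\lfloor nt\rfloor(\bar Q_{\lfloor nt\rfloor}-Q^*)$ converges weakly on $[0,1]$ to a Brownian motion with covariance $\Sigma^*$. Taking $t=1$ gives the CLT. The continuous mapping theorem gives Corollary 1.

**Comparison with the plug-in estimator.** Let $p'$ have the same support as $p_z$, with entries at least $p_\wedge/2$ there. Let $\rho'$ and $\theta'[V]$ be the robust functional and the multipliers for $p'$. Identity (C.1) also holds for $p'$, with the same $\Psi$. Evaluating each maximum at the other's maximizer gives

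$$(p'-p_z)\cdot\Psi(\theta[V],V)\le\rho'(V)-\rho_z(V)\le(p'-p_z)\cdot\Psi(\theta'[V],V).$$

In particular, the middle term is $O(\|p'-p_z\|)$, uniformly in $\|V\|\le B$.

As $(p',V)\to(p_z,V^*)$, both dual objectives converge uniformly on $\Theta$ to $\mathbb E_z\Psi(\cdot,V^*)$. So both maximizers have vanishing gap, and they tend to $\theta^*$ by Lemma 5. Hence

$$\rho'(V)-\rho_z(V)=(p'-p_z)\cdot\xi_z+o(\|p'-p_z\|).$$

Let $Q'$ be the robust Q-function of a nearby kernel $P'$ with the same supports. Contraction gives $\|Q'-Q^*\|=O(\|P'-P_0\|)$. Lemma 6 then gives

$$Q'-Q^*=(I-\mathcal D)^{-1}\big(\gamma(p_z'-p_z)\cdot\xi_z\big)_{z\in\mathcal Z}+o(\|P'-P_0\|).\tag{C.12}$$

The empirical kernel $\hat P_n$ eventually has the correct supports, and $\|\hat P_n-P_0\|=O_P(n^{-1/2})$. Its rows satisfy $\gamma(\hat p_z-p_z)\cdot\xi_z=\mu(z)M_n(z)/N_n(z)$. Comparing (C.11) with (C.12) gives $\sqrt n(\bar Q_n-\hat Q_n)\to0$ in probability. This proves (iii).

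Finally, the inverse Fisher information of $\mu(z)n$ multinomial draws is $(\operatorname{diag}p_z-p_zp_z^\top)/(\mu(z)n)$. Transporting it by the derivative in (C.12) gives $\Sigma^*/n$, as stated in Section 5.1. ∎

## D Proof of Auxiliary Lemmas

### D.1 Proof of Lemma 4

Since $nh_n^{-j}$ is nondecreasing and $h_{2n}\asymp h_n$, it suffices to treat $n=2^i$. Cover $[0,n]$ by at most $h_n+1$ consecutive intervals of length $m=\lceil nh_n^{-j}\rceil$.

By the maximal Azuma inequality, for a large constant $C$, the martingale moves by more than $C\sqrt{m\log h_n}$ on a given interval with probability at most $2h_n^{-3}$. Since $\sum_ih_{2^i}^{-2}<\infty$, the Borel–Cantelli lemma applies. Each window in the statement is covered by two adjacent intervals. ∎

### D.2 Proof of Lemma 5

Let $\theta=(\eta,\lambda)$ have gap at most $\epsilon$. For any function $\ell$ with values in $[0,\bar\ell]$, we have $\rho^*-\epsilon\le\mathbb E_zL(\ell,\theta,V^*)$. Equivalently,

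$$\langle\theta^*-\theta,\mathbb E_zc(\ell)\rangle\le\epsilon+\mathbb E_zL(\ell,\theta^*,V^*)-\rho^*.\tag{D.1}$$

**Positive temperature.** If $\lambda^*>0$, then $\ell^*$ is nonconstant, takes values in $(0,\bar\ell)$, and satisfies $\mathbb E_zc(\ell^*)=0$. The derivative of $\ell\mapsto\mathbb E_zc(\ell)$ at $\ell^*$ is

$$f\mapsto(-\mathbb E_zf,\ \mathbb E_z[f\log\ell^*]).$$

It maps onto $\mathbb R^2$. Fix a linear right inverse $A$, and take $\ell=\ell^*+Ay$ for small $y\in\mathbb R^2$. Then $\mathbb E_zc(\ell)=y+O(|y|^2)$. Since $\ell^*(x)$ is an interior minimizer of $L(\cdot,\theta^*,V^*(x))$, the right side of (D.1) is $\epsilon+O(|y|^2)$. Choosing $y$ of length $\sqrt\epsilon$ in the direction of $\theta^*-\theta$ gives $|\theta-\theta^*|=O(\sqrt\epsilon)$.

**Zero temperature.** If $\lambda^*=0$, then $\rho^*=\eta^*$, and (D.1) becomes

$$(\eta-\eta^*)(\mathbb E_z\ell-1)+\lambda\big(\delta-\mathbb E_z\phi(\ell)\big)\le\epsilon+\mathbb E_z[\ell(V^*-\eta^*)].\tag{D.2}$$

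The choices $\ell=\frac12\ell^*$ and $\ell=\frac32\ell^*$ give $|\eta-\eta^*|\le2\epsilon+O(\lambda)$. It remains to bound $\lambda$.

If $p_z(G_z)>e^{-\delta}$, the choice $\ell=\ell^*$ gives $\lambda=O(\epsilon)$.

If $p_z(G_z)=e^{-\delta}$, put $\pi=1-e^{-\delta}$ and take $\ell=(1-\epsilon)\ell^*+\epsilon\mathbf 1_{G_z^c}/\pi$. Then $\mathbb E_z\ell=1$ and

$$\mathbb E_z\phi(\ell)=(1-\epsilon)\big(\delta+\log(1-\epsilon)\big)+\epsilon\log(\epsilon/\pi)\le\delta-\epsilon\log(\pi/\epsilon).$$

So (D.2) gives $\lambda\log(\pi/\epsilon)\le1+2B$. ∎

### D.3 Proof of Lemma 6

For $P\in\mathcal P_z$, let $\epsilon=\mathbb E_PV^*-\rho^*$. We first show that

$$\operatorname{dist}(P,\mathcal P_z^*)=O(\epsilon^{1/3}).\tag{D.3}$$

It suffices to consider small $\epsilon$. Let $P^\circ=\ell^*p_z\in\mathcal P_z^*$.

If $\lambda^*>0$, then $V^*=\eta^*-\lambda^*\log\ell^*$ on the support of $p_z$. Hence

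$$\epsilon=\lambda^*\big(\delta-D_{\rm KL}(P\|p_z)+D_{\rm KL}(P\|P^\circ)\big)\ge\lambda^*D_{\rm KL}(P\|P^\circ),$$

and Pinsker's inequality gives (D.3).

If $\lambda^*=0$, then $\mathcal P_z^*$ consists of the feasible laws supported on $G_z$, and $P(G_z^c)=O(\epsilon)$. So $P'=P(\cdot\,|\,G_z)$ is within $O(\epsilon)$ of $P$. The function $x\log x$ is $\frac23$-Hölder on $[0,1]$, and therefore

$$D_{\rm KL}(P'\|P^\circ)-\log p_z(G_z)=D_{\rm KL}(P'\|p_z)\le\delta+O(\epsilon^{2/3}).$$

If $p_z(G_z)=e^{-\delta}$, Pinsker's inequality again gives (D.3). If $p_z(G_z)>e^{-\delta}$, then $P^\circ$ is strictly feasible. By convexity, mixing $P'$ with a weight $O(\epsilon^{2/3})$ of $P^\circ$ produces an element of $\mathcal P_z^*$. This proves (D.3).

For small $U$, the difference $f=v[Q^*+U]-V^*$ is given by $f(s)=\max_{a'\in\mathcal A^*(s)}U(s,a')$. Any law attaining $\rho_z(V^*+f)$ has $\epsilon\le2\|f\|$. By (D.3),

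$$\min_{P\in\mathcal P_z^*}\mathbb E_Pf-O(\|f\|^{4/3})\le\rho_z(V^*+f)-\rho^*\le\min_{P\in\mathcal P_z^*}\mathbb E_Pf.$$

Multiplying by $\gamma$ and using $\|f\|\le\|U\|$ proves the lemma. ∎
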